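# A SHORT PROOF OF THE MEAN SQUARED ERROR FORMULAS FOR TWO TAIL INDEX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan's formula for the mean squared error of the modified Pickands estimator, under second order regular variation, is derived from one deterministic inequality and the means and variances of exponential order statistics. The only added assumption concerns the distribution near zero and is necessary for the mean squared error to exist. The same inequality gives Pan's formula for Hill's estimator and, with a classical iterated logarithm bound, his rate of strong convergence under his growth conditions. His expression for the optimal sample fraction is proved under an invertibility condition that is implicit in his argument; an example shows that it can fail otherwise.

**Keywords** Tail index, Modified Pickands estimator, Hill's estimator, Mean squared error, Strong convergence

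**MR Subject Classification** 62G32, 62G30, 62E20

## §1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with a distribution function $F$ whose tail varies regularly,

$$1-F\in RV_{-1/\gamma},\qquad \gamma>0, \tag{1.1}$$

and let $X_{1,n}\le\dots\le X_{n,n}$ be the ordered first $n$ observations. Two estimators of the tail index $\gamma$ are Hill's estimator [7] and the modified Pickands estimator of Cheng and Pan [3]:

$$\widehat H_n=\frac1k\sum_{i=1}^k\log X_{n-i+1,n}-\log X_{n-k,n},\qquad
\widehat P_{n,d}=\frac{\log X_{n-k_1+1,n}-\log X_{n-k_2+1,n}}{\log d}. \tag{1.2}$$

Here $d>1$. Throughout, the integers $k$ and $k_1<k_2$ are *intermediate*, that is, they tend to infinity and are $o(n)$, and

$$k_2-dk_1=o(k_1^{1/2}). \tag{1.3}$$

The main theorem of Pan [11, Theorem 4.1] gives the asymptotic behaviour of $E(\widehat P_{n,d}-\gamma)^2$ under a second order condition, with the stronger requirement $o(k_1^{-1/2})$ in (1.3). Its proof conditions on an order statistic, expands the density of that statistic about the normal density, and estimates conditional moments uniformly over a growing range.

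The usual approach to such estimators uses Rényi's representation [12], as in Mason [9], and a uniform second order inequality [5, Theorem B.2.18]. This gives limit laws, and the comparisons of de Haan and Peng [6] are based on their moments. Moments of the estimators themselves call for an additional integrability argument; see [10, 14] for related statistics. For Hill's estimator, Segers [13] studied the bias, and Boucheron and Thomas [2] bounded the variance by a Poincaré inequality under a von Mises condition.

Our starting point is that a remainder need only be small relative to the *sum* of the bias and the standard deviation. Second order information is therefore needed only for small displacements of an order statistic, and a linear bound suffices for all the others. Lemma 2.2 expresses this in a single inequality. It sharpens the logarithmic form of Potter's bound [1, Theorem 1.5.6]; the closest use of such a bound that we know is the first order pathwise error decomposition in [8, Lemma 2]. With it, Pan's formula follows from the triangle inequality in $L^2$. No density, normal approximation, conditioning, higher moment or uniform integrability is needed.

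Two points in the statements of [11] need correction. First, the mean squared errors cannot exist unless

$$F(e^{-y})=O(y^{-p})\quad(y\to\infty)\qquad\text{for some }p>0. \tag{L}$$

We prove this in Lemma 2.3, so nothing is lost by assuming (L). Second, the closed expression for the optimal sample fraction does not follow from differentiability of the rate function alone (Remark 4.1). Under that assumption alone we find an optimal fraction among the roots of Pan's equation. The closed expression then follows under condition (4.4), an asymptotic form of the inversion that is taken for granted in [11].

The lemmas are in Section 2. We then treat the strong convergence of $\widehat P_{n,d}$ (Section 3), the main theorem (Section 4) and Hill's estimator (Section 5), keeping the theorem numbers of [11]. The two estimators are compared in Section 6.

## §2. Notation and Lemmas

Let $U(t)=\inf\{x:F(x)\ge1-1/t\}$ for $t>1$. The second order condition, assumed from now on, is

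$$\lim_{t\to\infty}\frac1{b(t)}\Big\{\frac{U(tx)}{U(t)}-x^\gamma\Big\}=K(x),\qquad x>0, \tag{2.1}$$

where $b$ is positive and measurable on $[1,\infty)$, $b(t)\to0$, and $K\not\equiv0$. Write $\log^+x=\log\max(x,1)$, and put

$$g(y)=\log^+U(e^y)-\gamma y,\qquad B(y)=b(e^y),\qquad h(x)=e^{-\gamma x}K(e^x).$$

The function $g$ is bounded on bounded subsets of $(0,\infty)$. Since $U(t)\to\infty$, taking logarithms in (2.1) gives

$$\lim_{s\to\infty}\frac{g(s+x)-g(s)}{B(s)}=h(x),\qquad x\in\mathbb R. \tag{2.2}$$

The first lemma and its proof are textbook material (see [1, Chapters 1 and 3]). We include the proof for completeness.

**Lemma 2.1.** (1) *There are $\alpha\ge0$ and $C\ne0$ such that $B(s+x)/B(s)\to e^{-\alpha x}$ and $h(x)=C(1-e^{-\alpha x})/\alpha$, read as $Cx$ when $\alpha=0$.*

(2) *If $s\to\infty$ and $x\to0$, then $B(s+x)\sim B(s)$ and $g(s+x)-g(s)=o(B(s))$.*

**Proof.** (1) Split $g(s+x+z)-g(s)$ at $s+x$. Taking $z$ with $h(z)\ne0$ shows that $B(s+x)/B(s)$ has a finite limit $r(x)$. The function $r$ is measurable, with $r(0)=1$ and $r(x+y)=r(x)r(y)$. Hence $r(x)=e^{-\alpha x}$, and $\alpha\ge0$ because $B\to0$. The same splitting now gives $h(x+z)=h(x)+e^{-\alpha x}h(z)$ for all $x,z$. If $\alpha=0$, then $h$ is additive and measurable, hence linear. If $\alpha>0$, exchanging $x$ and $z$ gives $h(x)(1-e^{-\alpha z})=h(z)(1-e^{-\alpha x})$.

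(2) Let $s_n\to\infty$ and $x_n\to0$. By Egorov's theorem, the limits in (1) and (2.2) are uniform on some $A\subset[0,1]$ of measure greater than $3/4$, along both $s_n$ and $s_n+x_n$. Once $|x_n|<1/2$, there is a point $z_n\in A\cap(A-x_n)$. Put $w_n=s_n+x_n+z_n$. Then

$$e^{-\alpha z_n}B(s_n+x_n)\sim B(w_n)\sim e^{-\alpha(x_n+z_n)}B(s_n),$$

so $B(s_n+x_n)\sim B(s_n)$. Comparing $g(w_n)$ with $g(s_n)$ and with $g(s_n+x_n)$ gives

$$g(s_n+x_n)-g(s_n)=B(s_n)\{h(x_n+z_n)-h(z_n)+o(1)\}=o(B(s_n)).\qquad\square$$

**Lemma 2.2.** *For every $\varepsilon>0$ there is $s_1$ such that*

$$|g(y)-g(s)|\le\varepsilon\{B(s)+|y-s|\}\qquad\text{for all }s\ge s_1\text{ and all }y>0. \tag{2.3}$$

**Proof.** By Lemma 2.1(2) and $B\to0$, there are $\delta,s_0>0$ such that

$$|g(u+x)-g(u)|\le\varepsilon B(u)\le\varepsilon\delta\qquad(u\ge s_0,\ |x|\le\delta).$$

Let $s,y\ge s_0$. Go from $s$ to $y$ by one step of length less than $\delta$, followed by steps of length exactly $\delta$. The first step changes $g$ by at most $\varepsilon B(s)$, and each later step by at most $\varepsilon$ times its length. This is (2.3).

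Let $y<s_0$. Since $g$ is bounded on $(0,s_0]$, for all large $s$ we have $|g(y)-g(s_0)|\le\varepsilon(s-s_0)$, uniformly in such $y$. Adding the bound for $|g(s_0)-g(s)|$ gives (2.3) with $2\varepsilon$ in place of $\varepsilon$. $\square$

Write $\|\cdot\|$ for the $L^2$ norm. If $T$ is either estimator in (1.2), let $T^+$ be the same statistic with $\log^+$ in place of $\log$.

**Lemma 2.3.** *Under* (L), *$\|T-T^+\|=O(\theta^n)$ for some $\theta<1$. Conversely, if $T$ is a.s. defined and square integrable for even one $n$, then* (L) *holds.*

**Proof.** Assume (L), so that $F(0)=0$, and fix $m>2/p$. Let $X_{n-j,n}$ be the smallest order statistic in $T$, and let $Z=\max(-\log X_{n-j,n},0)$. Then $|T-T^+|$ is at most a constant times $Z$. Since $P(X_{n-j,n}\le x)\le\binom njF(x)^{n-j}$, for large $n$ we have

$$EZ^2\le\binom njF(1)^{n-j-m}\int_0^\infty2yF(e^{-y})^m\,dy.$$

The integral is finite, $F(1)<1$, and $\binom nj=e^{o(n)}$ because $j=o(n)$. This proves the first assertion.

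Conversely, if $T$ is a.s. defined, then $F(0)=0$. Let $j=k$ or $j=k_1$, according to the estimator. The event $\{X_1,\dots,X_j>1;\ X_{j+1},\dots,X_n\le e^{-y}\}$ forces $\widehat H_n\ge y$, respectively $\widehat P_{n,d}\ge y/\log d$. By Chebyshev's inequality, $(1-F(1))^jF(e^{-y})^{n-j}=O(y^{-2})$. $\square$

We may take $X_i=U(\exp e_i)$, with $e_1,e_2,\dots$ i.i.d. standard exponential. Let $Y_j$ be the $j$th largest of $e_1,\dots,e_n$. Then

$$\log^+X_{n-j+1,n}=\gamma Y_j+g(Y_j),\qquad Y_j=\sum_{i=j}^n\frac{E_i}{i}. \tag{2.4}$$

The second identity is Rényi's representation [12]: for each $n$, the variables $E_1,\dots,E_n$ are i.i.d. standard exponential. It gives $|EY_j-\log\frac{n+1}j|\le1/j$ and $\operatorname{Var}Y_j\le2/j$. Hence

$$\Big\|Y_j-\log\frac{n+1}j\Big\|\le2j^{-1/2}. \tag{2.5}$$

## §3. Expansion and Strong Convergence of $\widehat P_{n,d}$

In this section and the next, put

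$$a=\log d,\qquad s=\log\frac{n+1}{dk_1},\qquad \xi_1=Y_{k_1}-s-a,\qquad \xi_2=Y_{k_2}-s.$$

Then $s\to\infty$, and (1.3) gives

$$s+a=\log\frac{n+1}{k_1},\qquad s=\log\frac{n+1}{k_2}+o(k_1^{-1/2}). \tag{3.1}$$

By (2.4), $a(\widehat P^+_{n,d}-\gamma)=\gamma(\xi_1-\xi_2)+g(Y_{k_1})-g(Y_{k_2})$. Use Lemma 2.2 to replace $g(Y_{k_1})$ by $g(s+a)$ and $g(Y_{k_2})$ by $g(s)$, and then apply (2.2). The result is

$$a(\widehat P^+_{n,d}-\gamma)=\gamma(\xi_1-\xi_2)+h(a)B(s)+R_n,\qquad
|R_n|\le\varepsilon_n\{B(s)+|\xi_1|+|\xi_2|\}, \tag{3.2}$$

with *nonrandom* $\varepsilon_n\to0$. This is all that Section 4 needs from the present section.

**Theorem 3.1.** *Assume* (2.1) *and* (1.3). *If $\ell_n=(k_1^{-1}\log\log n)^{1/2}$ satisfies $\ell_n\to0$ and $\ell_n=o(b(n/k_2))$, then*

$$\frac{\widehat P_{n,d}-\gamma}{b(n/k_2)}\longrightarrow\frac{C(1-d^{-\alpha})}{\alpha\log d}\qquad a.s.$$

**Proof.** The variable $e^{-Y_j}$ is the $j$th smallest among the first $n$ terms of an i.i.d. uniform sequence. The iterated logarithm bound of Csörgő and Révész [4, Theorem 2] for uniform order statistics gives

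$$\max_{25\log\log n\le j\le n/2}\ \frac{|ne^{-Y_j}-j|}{(j\log\log n)^{1/2}}=O(1)\qquad a.s.$$

With (3.1), this yields $|\xi_1|+|\xi_2|=O(\ell_n)$ a.s. In particular $Y_{k_2}\to\infty$, so $\widehat P_{n,d}$ is eventually defined and equal to $\widehat P^+_{n,d}$. By Lemma 2.1(2), $B(s)\sim b(n/k_2)$. Now divide (3.2) by $aB(s)$. $\square$

## §4. Mean Squared Error of $\widehat P_{n,d}$ and the Choice of $k_1$

Let

$$m_{1,n}(t)=\frac{C^2(1-d^{-\alpha})^2}{(\alpha\log d)^2}\,b^2(t)+\frac{\gamma^2(d-1)}{(\log d)^2}\,\frac t{n+1}. \tag{4.1}$$

Call a choice of indices *optimal* if the ratio of its mean squared error to that of any other choice allowed in Section 1 has upper limit at most $1$. For differentiable $b$, put

$$q(t)=-b(t)b'(t),\qquad f(\lambda)=\sup\{t:q(t)>\lambda\}.$$

**Theorem 4.1.** *Assume* (2.1), (1.3) *and* (L). *Then*

$$E(\widehat P_{n,d}-\gamma)^2\sim m_{1,n}\Big(\frac{n+1}{dk_1}\Big). \tag{4.2}$$

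*If $b$ is differentiable, then $m_{1,n}$ has a minimizer $t_n$ on $[1,\infty)$, every $k_1\sim(n+1)/(dt_n)$ is optimal, and for large $n$*

$$q(t_n)=\lambda_n:=\frac{\gamma^2(d-1)\alpha^2}{2C^2(1-d^{-\alpha})^2(n+1)}. \tag{4.3}$$

*If in addition*

$$f(q(t))\sim t\qquad(t\to\infty), \tag{4.4}$$

*for instance if $q$ is eventually strictly decreasing, then $k_1\sim(n+1)/(d\,f(\lambda_n))$ is optimal.*

**Proof.** Put $r_n=B(s)+k_1^{-1/2}$. By (2.5) and (3.1), $\|\xi_1\|+\|\xi_2\|=O(k_1^{-1/2})$. Hence (3.2) gives $\|R_n\|=o(r_n)$. By (2.4) and (1.3),

$$E(\xi_1-\xi_2)=\sum_{i=k_1}^{k_2-1}\frac1i-a=o(k_1^{-1/2}),\qquad
\operatorname{Var}(\xi_1-\xi_2)=\sum_{i=k_1}^{k_2-1}\frac1{i^2}\sim\frac{d-1}{dk_1}.$$

Let $W$ be $\xi_1-\xi_2$ minus its mean. Since $r_n\ge n^{-1/2}$, Lemma 2.3 and (3.2) give

$$\big\|a(\widehat P_{n,d}-\gamma)-\{\gamma W+h(a)B(s)\}\big\|=o(r_n).$$

Because $EW=0$,

$$\|\gamma W+h(a)B(s)\|^2=\gamma^2\operatorname{Var}W+h(a)^2B(s)^2\sim a^2m_{1,n}(e^s).$$

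This has exact order $r_n^2$, since $h(a)\ne0$. The triangle inequality proves (4.2).

Now let $b$ be differentiable. The function $m_{1,n}(t)$ is continuous and tends to infinity with $t$, so it has a minimizer $t_n$. From $m_{1,n}(t_n)\le m_{1,n}(\sqrt n)\to0$ we get $t_n=o(n)$ and $b(t_n)\to0$; the latter forces $t_n\to\infty$. Thus $m_{1,n}'(t_n)=0$ for large $n$, which is (4.3).

Any $k_1\sim(n+1)/(dt_n)$ is therefore intermediate, and Lemma 2.1(2) gives $m_{1,n}(\frac{n+1}{dk_1})\sim m_{1,n}(t_n)$. By (4.2) it is optimal; one may take $k_2=\lceil dk_1\rceil$. Finally, (4.4) at $t=t_n$ says that $f(\lambda_n)\sim t_n$. $\square$

**Remark 4.1.** In [11] the last assertion is stated for every differentiable $b$, and the proof treats $q(t)=\lambda_n$ as equivalent to $t=f(\lambda_n)$. Some condition such as (4.4) is needed.

Let $F(x)=1-1/(x-1)$ for $x\ge2$, so that $U(t)=t+1$. Then (L) holds, and (2.1) holds with $\gamma=\alpha=1$ for any $b(t)\sim1/t$. Choose $b^2(t)=t^{-2}+t^{-3}\sin t$. Then

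$$q(t)=t^{-3}\{1-\tfrac12\cos t+O(1/t)\},\qquad f(\lambda)\sim(3/2)^{1/3}\lambda^{-1/3}\quad(\lambda\downarrow0).$$

But $m_{1,n}(c\lambda_n^{-1/3})\sim\text{const}\cdot\lambda_n^{2/3}(c^{-2}+2c)$, and the last factor has its only minimum at $c=1$. So the choice based on $f(\lambda_n)$ is not optimal.

## §5. Mean Squared Error of $\widehat H_n$ and the Choice of $k$

Let

$$m_{2,n}(t)=\frac{C^2}{(\alpha+1)^2}\,b^2(t)+\gamma^2\frac t{n+1}. \tag{5.1}$$

**Theorem 5.1.** *Assume* (2.1) *and* (L). *Then*

$$E(\widehat H_n-\gamma)^2\sim m_{2,n}\Big(\frac{n+1}k\Big). \tag{5.2}$$

*If $b$ is differentiable and $t_n$ minimizes $m_{2,n}$, then $k\sim(n+1)/t_n$ is optimal. If* (4.4) *also holds, then*

$$t_n\sim f\Big(\frac{(\alpha+1)^2\gamma^2}{2C^2(n+1)}\Big).$$

**Proof.** Now put $s=\log\frac{n+1}k$, $r_n=B(s)+k^{-1/2}$ and $Y=Y_{k+1}$. By (2.5), $\|Y-s\|=O(k^{-1/2})$. By (2.4), the excesses $Y_i-Y$, $i\le k$, form an ordered standard exponential sample. Listed in random order, they are i.i.d. standard exponential variables $Z_1,\dots,Z_k$, and

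$$\widehat H_n^+-\gamma=\frac\gamma k\sum_{i=1}^k(Z_i-1)+\frac1k\sum_{i=1}^k\{g(Y+Z_i)-g(Y)\}. \tag{5.3}$$

By Lemma 2.1 there is $\delta>0$ such that, for all large $u$ and $0\le z\le\delta$,

$$B(u+z)+|g(u+z)-g(u)|\le2B(u),\qquad B(u+\delta)\le e^{\delta/4}B(u).$$

Summing over steps of length $\delta$, we obtain a constant $M$ such that, for large $s$ and all $x\ge0$,

$$B(s+x)+|g(s+x)-g(s)|\le2\sum_{0\le j\le x/\delta}B(s+j\delta)\le MB(s)e^{x/4}. \tag{5.4}$$

Lemma 2.2, applied at the points $s+Z_i$ and $s$, gives nonrandom $\varepsilon_n\to0$ such that

$$\begin{aligned}|g(Y+Z_i)-g(Y)-h(Z_i)B(s)|\le{}&|g(s+Z_i)-g(s)-h(Z_i)B(s)|\\&+\varepsilon_n\{B(s+Z_i)+B(s)+2|Y-s|\}.\end{aligned}$$

Since $e^{Z_i/4}\in L^2$, the first term on the right has norm $o(B(s))$, by (2.2), (5.4) and dominated convergence. The second has norm $o(r_n)$ by (5.4). These bounds do not depend on $i$.

Moreover, $k^{-1}\sum h(Z_i)$ has mean $C/(\alpha+1)$ and variance $O(1/k)$. Therefore (5.3) and Lemma 2.3 give

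$$\Big\|\widehat H_n-\gamma-\Big\{\frac\gamma k\sum_{i=1}^k(Z_i-1)+\frac{CB(s)}{\alpha+1}\Big\}\Big\|=o(r_n).$$

The expression in braces has second moment $m_{2,n}(e^s)$, which has exact order $r_n^2$. This proves (5.2). The assertions on the choice of $k$ follow as in Theorem 4.1, with $m_{2,n}$ in place of $m_{1,n}$ and $k$ in place of $dk_1$. $\square$

## §6. Comparison of the Two Estimators

Assume (L), and suppose that (2.1) holds with $b(t)=t^{-\alpha}$, $\alpha>0$. Both (4.1) and (5.1) then have the form $\mu^2t^{-2\alpha}+\sigma^2t/(n+1)$. For large $n$, the minimum of this function is

$$\Big(1+\frac1{2\alpha}\Big)(2\alpha\mu^2)^{\frac1{2\alpha+1}}\Big(\frac{\sigma^2}{n+1}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

Hence, with optimal indices for both estimators,

$$\frac{E(\widehat P_{n,d}-\gamma)^2}{E(\widehat H_n-\gamma)^2}\longrightarrow
\Big(\frac{d-1}{(\log d)^2}\Big)^{\frac{2\alpha}{2\alpha+1}}
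\Big(\frac{(\alpha+1)(1-d^{-\alpha})}{\alpha\log d}\Big)^{\frac2{2\alpha+1}}.$$

The limit depends on neither $\gamma$ nor $C$. The dependence reported in [11, §6] arises because the minimum of $m_{2,n}$ is written there with $1+(\alpha+1)^2/(2\alpha C^2)$ in place of $1+1/(2\alpha)$. For $d=2$ and $\alpha=1$ the limit is $(\log2)^{-2}\approx2.08$, so in that case Hill's estimator is asymptotically better for every $\gamma$.
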